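\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}

\def\grad{\nabla}
\def\fhat{\hat{f}}
\def\E{\mathbb{E}}
\def\Ot{\tilde{O}}
\def\cR{\mathcal{R}}
\def\cG{\mathcal{G}}
\def\Block{\mathrm{Block}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Nested functional approximations give nearly optimal\\ training time on every cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed learning method can often save communication by doing more computation in the nodes. We determine the best possible outcome of this trade for smooth, strongly convex finite sums that are accessed through the gradients of individual examples. Let $N$ be the number of examples and $\kappa$ the condition number. Take any cluster, with arbitrary node speeds and latencies, in which every node can read every example. Let $t_o(k)$ be the time that node $o$ needs to collect $k$ example gradients. We show that the optimal training time in high dimension is $\min_o\max_{k\le N} t_o(k)(1+\sqrt{\kappa/k})$, up to logarithmic factors. The lower bound holds for all randomized, asynchronous methods with messages of unlimited size. The upper bound is attained by one recursive method whose iterates do not depend on the cluster. We also settle the case of $P$ equal nodes that hold a fixed random partition of the examples. There, the product of the work per node and the number of communication rounds must be at least about $\kappa$, and we describe all attainable pairs. The resulting training time can be smaller than those of earlier accelerated methods by a polynomial factor.
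\end{abstract}

\section{Introduction}
\label{intro}

Training a model on a cluster has two costs: the time spent on examples and the time spent on communication. On commodity hardware, exchanging one weight vector can take as long as processing a very large number of examples. A method that minimizes only one of the two costs can therefore be far from the fastest.

In this paper we consider the minimization of
\begin{equation}
f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad w\in\mathbb{R}^m,
\label{risk}
\end{equation}
where: (a) each $f_i$ is convex and has an $L$-Lipschitz gradient; (b) $f$ is $\lambda$-strongly convex; (c) $m$ is large; and (d) the data is accessed through {\it visits}, a visit being the evaluation of one $f_i$ and its gradient at one point. We write $\kappa=L/\lambda$. Linear classifiers with $L_2$ regularization and the logistic or squared hinge loss are the standard examples.

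\citet{mahajan} proposed the FADL method for such classifiers. Each node minimizes an approximation of $f$ that has the right gradient at the current iterate, and the results are mixed. Their aim was to reduce the total training time by exchanging communication passes for local computation. They proved a linear rate and observed large savings, but their theory does not say how much can be saved. Suppose there are $P$ nodes with $n=N/P$ examples each, a visit takes unit time, and a communication round takes time $\tau$. A method that uses $R$ rounds and $W$ visits per node has
\begin{equation}
\mbox{Training time}=W+\tau R .
\label{time}
\end{equation}
This leads to the question: {\bf Q1.} {\it Which pairs $(W,R)$ are attainable, and what is the least training time?}

The two costs are well understood separately. Mini-batch accelerated variance reduction \citep{katyusha} attains the optimal total work $N+\sqrt{N\kappa}$ \citep{ab2015,ws2016}, but it uses at least $\sqrt\kappa$ rounds. Methods with local subproblems \citep{dane,lee} use fewer rounds when the data is allocated at random. \citet{lee} obtain about $1+\sqrt{\kappa/n}$ rounds with the help of additional sampled examples, and prove a matching bound for a class of first-order methods. Their rounds cost $n$ visits each, so that for $\kappa\ge N$ the $P$ nodes give a speed-up of only $\sqrt P$. For adversarial partitions, see the lower bounds of \citet{as2015} and \citet{hendrikx}.

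Joint bounds are known for related stochastic problems. With a bounded-variance oracle, the better of mini-batch and single-node accelerated SGD is nearly optimal \citep{wbss}. The work closest to Q1 is that of \citet{novoselov}. They assume that all the losses have a common minimizer, and show that with $K$ local steps on reusable samples the communication term of the minimax error is of order $1/(KR^2)$. We make no such assumption.

Real clusters are less uniform than (\ref{time}) suggests. Nodes have different speeds, and latency grows from cores to machines to racks. \citet{graph} gave a general framework for such architectures. \citet{tr2023,tr2024} obtained optimal times for unequal speeds and latencies with bounded-variance oracles, and \citet{freya} treated non-convex finite sums with unequal speeds. For (\ref{risk}) we ask: {\bf Q2.} {\it What is the least training time on an arbitrary cluster, and does each cluster need its own method?}

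We answer both questions up to logarithmic factors. Let $t_o(k)$ be the time in which node $o$ can collect $k$ visits from the cluster; Section~\ref{distr} gives the definition. When every node can read every example, the optimal training time is
\begin{equation}
T^\star=\min_o\;\max_{1\le k\le N}\; t_o(k)\Big(1+\sqrt{\kappa/k}\Big).
\label{main}
\end{equation}
The main idea for attaining (\ref{main}) is to apply the functional approximation of FADL recursively. This gives a method that needs a batch of size $k$ only about $1+\sqrt{\kappa/k}$ times, {\it for all $k$ at once}. Small batches are frequent and are served close to $o$. Large batches are rare enough to be sent far away.

The contributions of the paper are the following. First, we give a method that attains (\ref{main}) and whose parameters depend only on $L$, $\lambda$ and $N$ (Theorems 2 and 3). Second, we prove that no method does better on any cluster (Theorem 4). These results answer {\bf Q2}. Third, for a fixed random partition we show that the attainable pairs with $R\le W$ are those with
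\begin{equation}
W\gtrsim \frac{N+\sqrt{N\kappa}}{P},\qquad R\gtrsim 1+\sqrt{\kappa/n},\qquad WR\gtrsim\kappa
\label{region}
\end{equation}
(Theorem 5 and Corollary 6). This answers {\bf Q1}. A side result is that, with shared data and $\kappa\ge N$, a path of nodes trains as fast as a complete network (Corollary 7).

Section~\ref{compare} compares the resulting times with those of other methods. Section~\ref{disc} discusses the limits of the results and Section~\ref{conc} concludes. The notations $\Ot$ and $\tilde\Theta$ hide powers of $\log(mN\kappa/\epsilon)$, where $\epsilon$ is the relative accuracy.

\section{Basic nested method}
\label{general}

We make the following assumptions.

\head{A1.} Each $f_i$ is convex and $\grad f_i$ is $L$-Lipschitz continuous.

\head{A2.} $f$ is $\lambda$-strongly convex.

\medskip
Let $w^\star$ be the minimizer of $f$ and $f^\star=f(w^\star)$. For $0<\epsilon\le1/2$, we call $w$ an {\it $\epsilon$-solution} if $f(w)-f^\star\le\epsilon(f(0)-f^\star)$. Define
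\[
D(x,y)=f(x)-f(y)-\grad f(y)\cdot(x-y),\qquad V(x,y)=\frac1N\sum_i\|\grad f_i(x)-\grad f_i(y)\|^2 .
\]
A standard consequence of A1 \citep[Theorem 2.1.5]{nesterov} is
\begin{equation}
V(x,y)\le 2L\,D(x,y).
\label{coco}
\end{equation}

Given a point $x$ and an estimate $g$ of the gradient there, consider the approximation
\begin{equation}
\fhat(u)=f(u)+(g-\grad f(x))\cdot u .
\label{approx}
\end{equation}
It satisfies $\grad\fhat(x)=g$. Let $f_B$ denote the average of the $f_i$ over a random batch $B$. Then $g+\grad f_B(u)-\grad f_B(x)$ is an unbiased estimate of $\grad\fhat(u)$, so one can work on $\fhat$ without knowing $\grad f(x)$. This estimate in turn defines an approximation of $\fhat$, and so on.

Set
\[
J=\lfloor\log_4\min\{N,\kappa\}\rfloor,\quad \gamma=\frac1{J+8},\quad \alpha=\frac1{\sqrt{8L\lambda}},\quad b_0=1,\quad b_j=\frac{4^j}{\gamma^2}\;\;(j\ge1).
\]
A {\it level-$j$ batch} consists of $b_j$ independent uniform indices if $b_j<N$, and of the whole training set otherwise. Algorithm~\ref{alg:block} gives the recursion. Algorithm~\ref{alg:main} gives the full method, which we call NFA (Nested Functional Approximation).

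\begin{algorithm2e}[t]
\caption{$\Block_j(A,x,z,g)$\label{alg:block}}
Draw a fresh level-$j$ batch $B$\;
\eIf{$j=0$}{
1. Set $A''=A+\alpha$ and $y=(Ax+\alpha z)/A''$\;
2. Set $v=g+\grad f_B(y)-\grad f_B(x)$\;
3. Set $z''=z-\alpha v$ and $x''=(Ax+\alpha z'')/A''$\;
}{
4. Set $(A',x',z')=\Block_{j-1}(A,x,z,g)$\;
5. Set $g'=g+\grad f_B(x')-\grad f_B(x)$\;
6. Set $(A'',x'',z'')=\Block_{j-1}(A',x',z',g')$\;
}
7. Return $(A^+,x^+,z^+)$, where $(A^+,A^+x^+,z^+)=\gamma(A,Ax,z)+(1-\gamma)(A'',A''x'',z'')$\;
\end{algorithm2e}

\begin{algorithm2e}[t]
\caption{NFA\label{alg:main}}
Choose $w^0$\;
\For{stage $r=0,1,\ldots$}{
1. Set $(A,x,z)=(1/\lambda,w^r,w^r)$\;
2. While $A<4/\lambda$, set $(A,x,z)=\Block_J(A,x,z,\grad f(x))$\;
3. Set $w^{r+1}=x$\;
}
\end{algorithm2e}

The difficulty in the analysis is that the sampling error made in step 5 stays fixed for $2^{j-1}$ accelerated steps, and the iterates become correlated with it. Also, a constant factor lost at each level would add up to a power of $N$. Step 7 deals with both problems. It gives up only a fraction $\gamma$ of the progress, and in return it provides the three extra terms on the left side of the next inequality.

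\head{Lemma 1.} Let $A\ge1/\lambda$, let $x,z,g$ be arbitrary, and let $\fhat$ be given by (\ref{approx}). The output of $\Block_j(A,x,z,g)$ has $A^+=A+a_j$, where $a_j=2^j(1-\gamma)^{j+1}\alpha$. Define $\rho$ by $A^+x^+=Ax+a_j(z+\rho)$. Then, for every fixed $w$,
\begin{multline}
\E\Big[A^+\fhat(x^+)+\tfrac12\|z^+-w\|^2+4\gamma\alpha^2V(x,x^+)+\tfrac\gamma2\|z^+-z\|^2+\tfrac\gamma2\|\rho\|^2\Big]\\
\le A\fhat(x)+a_j\fhat(w)+\tfrac12\|z-w\|^2 .
\label{block}
\end{multline}

\head{Theorem 2.} Each stage of NFA satisfies $\E[f(w^{r+1})-f^\star\mid w^r]\le\frac12(f(w^r)-f^\star)$. A stage uses at most $50\max\{1,\sqrt{\kappa/N}\}$ full gradients in step 2 and, for each $0\le j\le J$, at most $25\sqrt\kappa/2^j$ level-$j$ batches.

\medskip
Proofs are given in appendix B. The ingredients of NFA have precedents. Nested gradient corrections were used by \citet{snvrg} for non-convex problems, without acceleration. The pattern of two calls per fourfold change of size is familiar from recursive preconditioning of linear systems \citep{kmp}. Step 7 resembles the Lookahead update \citep{lookahead}. We are not aware of an earlier method that has the counts of Theorem 2 at all batch sizes together.

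\section{Distributed training}
\label{distr}

In this section we define clusters, run NFA on them, and show that its time is nearly optimal.

\subsection{The cluster model}

A {\it cluster} has $P$ nodes. Node $p$ makes one visit at a time, and each visit takes time $h_p>0$. The index and the point of a visit are fixed when it starts. Information takes time $\tau_{pp'}\ge0$ to go from $p$ to $p'$. These latencies are symmetric, satisfy the triangle inequality, and have $\tau_{pp}=0$. Other computation is free.

Node $p$ may visit only the examples that it stores, and it stores at most $n_p$ of them. Every example is stored somewhere. The placement of the indices may be random, but it does not depend on the functions $f_i$. We say that the data is {\it shared}, and put $n_p=\infty$, if every node can visit every example. Define
\begin{equation}
C_o(t)=\sum_{p:\,\tau_{op}\le t}\min\{n_p,\lfloor t/h_p\rfloor\},\qquad t_o(k)=\min\{t:\,C_o(t)\ge k\}.
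\label{cap}
\end{equation}
Thus $C_o(t)$ counts the examples that the nodes within distance $t$ of $o$ can process in time $t$.

The {\it past} of node $p$ at time $s$ is the record (node, time, arguments and answer) of all the visits that ended at some node $p'$ by time $s-\tau_{pp'}$. A {\it method} is any measurable rule that determines the actions of each node up to time $s$ from its past at time $s$ and a common random seed. The output is produced in the same way, at a node that is fixed in advance. By the triangle inequality, this covers all asynchronous protocols with messages of any size. The visited points need not be bounded or lie in the span of earlier gradients.

\subsection{Our approach}

Let the data be shared. Choose a node $o$ that attains the minimum in (\ref{main}) and run NFA there. When a batch of size $k$ is needed, $o$ sends the two points to the nodes within distance $t_o(k)$ and divides the batch among them according to (\ref{cap}). The gradient differences are summed on the way back. So the only communication is the broadcast and summation of $m$-dimensional vectors.

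\head{Theorem 3.} On every cluster with shared data, NFA finds an $\epsilon$-solution with probability at least $2/3$ in time $O\big(T^\star\log^2(2N)\log(1/\epsilon)\big)$.

\medskip
The proof is in appendix A. The cluster decides who evaluates a batch, but it has no effect on the iterates. In this respect NFA is similar to a cache-oblivious algorithm \citep{frigo}.

\subsection{Optimality theory}

Let $T_\star$ be defined as in (\ref{main}), with $k$ restricted to $k\le N/2+1$. For shared data, $C_o(2t)\ge2C_o(t)$. Hence $t_o(k)\le2t_o(\lceil k/2\rceil)$ and $T_\star\ge T^\star/2$.

\head{Theorem 4.} Let $\kappa\ge4$ and take any cluster, with or without storage limits. Consider a method that runs for time $T$ and makes at most $Q$ visits, in dimension $m\ge10^4\kappa^4(Q+1)$. Suppose that it finds a $\frac12$-solution with probability at least $2/3$ on every problem satisfying A1 and A2. Then
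\[
T\ge\frac{T_\star}{5000\,\lceil\log_2(100P\kappa)\rceil\,\log_2\kappa}.
\]

The proof is in appendix B. It uses a chain of hidden directions in which each link is carried by a random subset of the examples. Chains of this kind with one subset size appear in \citet{lee} and \citet{novoselov}. The use of flat regions and a random rotation follows \citet{ws2016}.

One subset size is not enough here. It gives (\ref{main}) with the minimum and the maximum interchanged, which is weaker when different parts of the cluster are good at different batch sizes. We therefore interleave all the sizes in one chain. After a rescaling of the coordinates, a link carried by one example in $k$ uses up only $\sqrt k$ of a total budget of order $\sqrt\kappa$. Wherever the method is working, it soon meets a link of the size that is worst for that place.

\subsection{Partitioned data}

A {\it flat cluster} has $h_p=1$ for all $p$ and $\tau_{pp'}=\tau\ge1$ for all $p\ne p'$. Suppose now that $P\ge2$, that the examples are partitioned uniformly at random into parts of size $n=N/P$, and that they are never moved. A method {\it works in rounds} if it alternates local visits with exchanges among all the nodes. We let $R$ be the number of rounds and $W$ the sum, over the rounds, of the largest number of visits made by a node. Rounds without visits are useless, so we take $R\le W$.

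Theorem 2 does not apply directly, because the master must take all its small batches from the same $n$ examples. We handle this with the sample reuse idea of \citet{jin}, implemented by randomly shifted rounding \citep{sakszhou}.

\head{Theorem 5.} Let the examples be randomly partitioned, and let $1\le K\le n$ be an integer. An $\epsilon$-solution can be found, with probability at least $2/3$ over the partition and the seed, using
\[
R=\Ot\big(1+\sqrt{\kappa/K}\big),\qquad W=\Ot\big(n+\sqrt{n\kappa/P}+\sqrt{\kappa K}\big).
\]
Each round broadcasts and sums $O(1)$ vectors of dimension $m$.

\medskip
The proof is in appendix B. It only needs the part held by one node to be random.

\subsection{Connections with parallel SGD}

\citet{mahajan} observed that SGD on their linear approximation gives the SVRG update of \citet{svrg}. Step 2 of Algorithm~\ref{alg:block} is the same estimate. On a flat cluster, a block with $b_j\le\tau$ runs entirely in the master and plays the role of the local optimization in FADL. There are two further differences from FADL, besides the use of momentum. The gradient given to the local phase is a sampled one, and only one node does the local phase. By Theorem 4, mixing the local solutions of many nodes can improve the worst-case time by logarithmic factors at most.

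\subsection{Computation-Communication tradeoff}

The following two consequences are derived in appendix A.

\head{Corollary 6.} Let the examples be randomly partitioned over $P\ge2$ nodes, and let $\kappa$ and $m$ be as in Theorem 4. Up to logarithmic factors, a pair $1\le R\le W$ is attainable if and only if (\ref{region}) holds. The optimal training time on the flat cluster is
\begin{equation}
\tilde\Theta\Big(\frac{N+\sqrt{N\kappa}}{P}+\sqrt{\kappa\tau}+\tau\sqrt{\kappa/n}+\tau\Big).
\label{flat}
\end{equation}

The term $\sqrt{\kappa\tau}$ cannot be removed by adding nodes. When $\tau\le N\le\kappa$, the time (\ref{flat}) falls like $1/P$ until $P=\sqrt{N/\tau}$, stays constant until $P=N/\tau$, and then grows like $\sqrt P$. The largest possible speed-up over one node is thus $\sqrt{N/\tau}$. This agrees qualitatively with the finding of \citet{mahajan} that 128 nodes can be slower than 8.

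\head{Corollary 7.} Let $P$ nodes with $h_p=1$ and shared data be joined by any connected graph, with latency $\tau$ per edge. If $1\le\tau\le N\le\kappa$, then $T^\star=\Theta(\sqrt{\kappa\tau}+\sqrt{N\kappa}/P)$.

\medskip
The diameter and the spectral gap of the graph do not appear. On a path, all batch sizes between $\tau$ and $\min\{N,\tau P^2\}$ contribute equally to (\ref{main}), so the bound uses Theorem 2 at all these sizes.

\section{Comparison with other methods}
\label{compare}

Table~\ref{tab} lists the guaranteed times on a flat cluster. The first row is accelerated gradient descent with distributed gradients, in the style of \citet{terascale}. The last column shows a case in which the gain over all the listed methods is polynomial. Also, the method of \citet{lee} needs $N/\tau$ nodes to reach the best possible time $\sqrt{\kappa\tau}$, while Theorem 5 needs $\sqrt{N/\tau}$. These are comparisons of bounds; we have not run experiments.

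\begin{table}[ht]
\centering
\caption{Training times for $\kappa\ge N$, without logarithmic factors.}
\label{tab}
\medskip
\begin{tabular}{l l c}
\hline\hline
Method & Time & $\kappa=N$, $P=\tau=N^{1/3}$\\
\hline
Accelerated full gradients & $(n+\tau)\sqrt\kappa$ & $N^{7/6}$\\
\citet{katyusha} & $\sqrt{n\kappa/P}+\tau\sqrt\kappa$ & $N^{5/6}$\\
\citet{lee} & $(n+\tau)\sqrt{\kappa/n}$ & $N^{5/6}$\\
This paper & $\sqrt{n\kappa/P}+\sqrt{\kappa\tau}+\tau\sqrt{\kappa/n}$ & $N^{2/3}$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{disc}

The upper bounds apply to all regularized linear classifiers with smooth convex losses. The lower bound is for the whole class A1--A2, in high dimension, and for methods that see the data through visits. It does not rule out faster methods that use the feature vectors in other ways, for example through Gram matrices.

The model charges for latency but not for congestion. This makes Theorem 4 stronger. Theorem 3 assumes that vectors can be broadcast and summed at the stated latencies. Where that fails, Theorem 2 still bounds the time in terms of the actual cost of each batch size.

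Two questions remain open here. We have not determined the logarithmic factors. We have also matched Theorem 4 under storage limits only for flat clusters.

\section{Conclusion}
\label{conc}

We have determined, up to logarithmic factors, how much time can be saved by trading communication for local computation on smooth, strongly convex finite sums. With shared data, a cluster matters only through the times it needs to evaluate batches of different sizes, and one recursive method is nearly optimal for every cluster. With a random partition over equal nodes, the trade is governed by $WR\approx\kappa$.

\section*{Appendix A: Complexity analysis}

\noindent{\bf Proof of Theorem 3.} Start from $w^0=0$. By Theorem 2 and Markov's inequality, $\lceil\log_2(3/\epsilon)\rceil$ stages suffice. A batch of size $k$ takes time at most $4t_o(k)$, since each index is visited at two points and the vectors travel out and back. A level-$j$ batch has size $k_j=\min\{b_j,N\}$, and (\ref{main}) gives
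\[
t_o(k_j)\le T^\star\sqrt{k_j/\kappa}\le T^\star(J+8)2^j/\sqrt\kappa .
\]
By Theorem 2, each of the $J+1$ levels costs at most $100(J+8)T^\star$ per stage. The full gradients cost at most $200\max\{1,\sqrt{\kappa/N}\}\,t_o(N)\le200T^\star$ per stage. Since $J\le\log_4N$, the theorem follows.

\head{Proof of Corollary 6.} On the flat cluster with $n_p=n$, we have $t_o(k)=k$ for $k\le\min\{\tau,n\}$. For larger $k\le N$ we have $t_o(k)=\max\{\tau,\lceil k/P\rceil\}$. Take $k=\lfloor N/2\rfloor+1$, and then $k=\lfloor\min\{\tau,n\}\rfloor+1$, which is at most $N/2+1$ because $P\ge2$. This gives
\[
T_\star=\Omega\Big(\frac{N+\sqrt{N\kappa}}P+\tau+\tau\sqrt{\frac{\kappa}{\min\{\tau,n\}}}\Big),
\]
which has the order of (\ref{flat}). Theorem 4 now gives the lower bound on the time. Theorem 5 with $K=\min\{\lceil\tau\rceil,n\}$ gives the upper bound.

A method that works in rounds makes at most $PW$ visits and runs in time $W+\tau R$, for every $\tau\ge1$. Apply the lower bound with $\tau=1$, with $\tau\to\infty$, and with $\tau=W/R$. This yields the three conditions in (\ref{region}), in that order.

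Conversely, let the three conditions hold with $\ge$, and take $K=\lceil\kappa/R^2\rceil\le n$ in Theorem 5. The number of rounds is $\Ot(R)$. Since $W^2\ge WR\ge\kappa$, we have $\sqrt{\kappa K}\le\sqrt\kappa+\kappa/R\le2W$. So the work is $\Ot(W)$.

\head{Proof of Corollary 7.} We have $t_o(k)\ge\max\{k/P,\min\{k,\tau\}\}$. The choices $k=\lfloor\tau\rfloor$ and $k=N$ give the lower bound. Since the graph is connected, at least $\min\{P,t/\tau\}$ nodes lie within distance $t$ of $o$. So $C_o(t)\ge\frac t2\min\{P,t/\tau\}$ for $t\ge1$, and $t_o(k)\le\sqrt{2k\tau}+2k/P$. Also $1+\sqrt{\kappa/k}\le2\sqrt{\kappa/k}$ for $k\le N\le\kappa$. Substituting in (\ref{main}) gives the upper bound.

\section*{Appendix B: Proofs}

\subsection*{Proofs of the results in section~\ref{general}}

\noindent{\bf Proof of Lemma 1.} We use induction on $j$. Let $\bar a=A''-A$. This is $\alpha$ for $j=0$ and $2a_{j-1}$ otherwise, so step 7 gives $A^+-A=(1-\gamma)\bar a=a_j$. Step 7 also gives $A''x''=Ax+\bar a(z+\rho)$, with the same $\rho$ as in the statement. We claim that it is enough to prove
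\begin{equation}
\E\Big[A''\fhat(x'')+\tfrac12\|z''-w\|^2+\tfrac{\gamma}{2(1-\gamma)}\|\rho\|^2\Big]\le A\fhat(x)+\bar a\fhat(w)+\tfrac12\|z-w\|^2 .
\label{undamped}
\end{equation}
To see this, note that $D$ is unchanged when $f$ is replaced by $\fhat$. Hence
\begin{align*}
\gamma A\fhat(x)+(1-\gamma)A''\fhat(x'')&=A^+\fhat(x^+)+\gamma AD(x,x^+)+(1-\gamma)A''D(x'',x^+),\\
\gamma\|z-w\|^2+(1-\gamma)\|z''-w\|^2&=\|z^+-w\|^2+\tfrac\gamma{1-\gamma}\|z^+-z\|^2 .
\end{align*}
By (\ref{coco}) and $A\ge1/\lambda=8L\alpha^2$, we have $\gamma AD(x,x^+)\ge4\gamma\alpha^2V(x,x^+)$. Multiply (\ref{undamped}) by $1-\gamma$ and add $\gamma(A\fhat(x)+\frac12\|z-w\|^2)$ to both sides. This gives (\ref{block}).

\medskip\noindent{\it The case $j=0$.} Here $\rho=-\alpha v$ and $x''=y-(\alpha^2/A'')v$. Let $\zeta=v-\grad\fhat(y)$. Then $\E\zeta=0$ and $\E\|\zeta\|^2\le V(x,y)$. Using A1, $L\alpha^2/A''\le1/8$ and $\zeta\cdot v\le\|\zeta\|^2+\frac14\|v\|^2$, we get
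\begin{align*}
A''\fhat(x'')&\le A''\fhat(y)-\alpha^2(v-\zeta)\cdot v+\tfrac1{16}\alpha^2\|v\|^2\le A''\fhat(y)-\tfrac{11}{16}\|\rho\|^2+\alpha^2\|\zeta\|^2,\\
\tfrac12\|z''-w\|^2&=\tfrac12\|z-w\|^2+\alpha v\cdot(w-z)+\tfrac12\|\rho\|^2 .
\end{align*}
Since $\alpha(w-z)=A(x-y)+\alpha(w-y)$, convexity gives
\[
A''\fhat(y)+\alpha\,\E v\cdot(w-z)\le A\fhat(x)-AD(x,y)+\alpha\fhat(w).
\]
Also $\alpha^2\E\|\zeta\|^2\le2L\alpha^2D(x,y)\le AD(x,y)$. Adding these relations gives (\ref{undamped}) with the coefficient $3/16$ on $\|\rho\|^2$. This is enough because $\gamma\le1/8$.

\medskip\noindent{\it The case $j\ge1$.} Let $a=a_{j-1}$, and let $\rho_1$ and $\rho_2$ belong to the two calls. Then
\[
A'x'=Ax+a(z+\rho_1),\qquad A''x''=A'x'+a(z'+\rho_2),\qquad \rho=\tfrac12\big(\rho_1+(z'-z)+\rho_2\big).
\]
Let $\xi=g'-\grad\fhat(x')$. The batch $B$ is independent of the first call. So, given that call, $\E\xi=0$ and $\E\|\xi\|^2\le V(x,x')/b_j$; if $B$ is the whole training set then $\xi=0$.

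The approximation (\ref{approx}) for the second call is $\fhat(u)+\xi\cdot u$. Apply the induction hypothesis to this call, conditionally on its input. On moving the terms with $\xi$ to the right side, they become
\[
\xi\cdot(A'x'+aw-A''x'')=a\,\xi\cdot(w-z')-a\,\xi\cdot\rho_2 .
\]
The first term has mean zero. For the second, $a\le2^{j-1}\alpha$ and $b_j=4^j/\gamma^2$ give
\[
\E[-a\,\xi\cdot\rho_2]\le\frac\gamma6\E\|\rho_2\|^2+\frac{3a^2}{2\gamma}\E\|\xi\|^2\le\frac\gamma6\E\|\rho_2\|^2+\frac38\gamma\alpha^2\,\E V(x,x').
\]
Now add the induction hypothesis for the first call. Its term $4\gamma\alpha^2V(x,x')$ absorbs the last term above. With $Y=\|\rho_1\|^2+\|z'-z\|^2+\frac23\|\rho_2\|^2$, we obtain
\[
\E\Big[A''\fhat(x'')+\tfrac12\|z''-w\|^2+\tfrac\gamma2Y\Big]\le A\fhat(x)+2a\fhat(w)+\tfrac12\|z-w\|^2 .
\]
By the Cauchy--Schwarz inequality, $\|\rho\|^2\le\frac14(1+1+\frac32)Y=\frac78Y\le(1-\gamma)Y$. This proves (\ref{undamped}) and the lemma.

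\head{Proof of Theorem 2.} In step 2 of Algorithm~\ref{alg:main} the gradient is exact, so $\fhat=f$. By Lemma 1 with $w=w^\star$, the expectation of $A(f(x)-f^\star)+\frac12\|z-w^\star\|^2$ does not increase. By A2, it starts at no more than $\frac2\lambda(f(w^r)-f^\star)$. The final value of $A$ is deterministic and at least $4/\lambda$. This proves the first claim.

Since $(1-\gamma)^{J+1}\ge1/e$ and $2^J\le\sqrt\kappa$, the number of calls made in step 2 is
\[
\Big\lceil\frac3{\lambda a_J}\Big\rceil\le\frac{3e\sqrt{8\kappa}}{2^J}+1\le\frac{25\sqrt\kappa}{2^J}.
\]
Each call uses one full gradient and $2^{J-j}$ level-$j$ batches. Finally, $2^J>\frac12\sqrt{\min\{N,\kappa\}}$, which gives the count of full gradients.

\subsection*{Proofs of the results in section~\ref{distr}}

We begin with the hard problem for Theorem 4. Let
\[
d=\max\Big\{1,\Big\lfloor\frac{\sqrt\kappa}{48\log_2\kappa}\Big\rfloor\Big\},\qquad\mbox{so that}\qquad \frac{\sqrt\kappa}{96\log_2\kappa}\le d\le\sqrt\kappa .
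\]
Let $2^{\nu(l)}$ be the largest power of two that divides $l$. For $1\le l\le d$ define
\[
j_l=\max_{1\le l'\le d}\big(\nu(l')-|l-l'|\big),\qquad \beta_l=2^{j_l/2},\qquad M=\sum_{l=1}^d2^{j_l}.
\]
Then $j_l\ge\nu(l)\ge0$ and $|j_l-j_{l-1}|\le1$. Also $M\le3\sum_l2^{\nu(l)}\le3d(1+\log_2d)$. So either $d=M=1$ or $M\le\sqrt\kappa/16$.

Let $u_1,\ldots,u_d$ be a uniformly random orthonormal system in $\mathbb{R}^m$. Independently, let $S_1,\ldots,S_d$ be independent uniform subsets of $\{1,\ldots,N\}$ with $|S_1|=1$ and $|S_l|=\lceil N4^{-j_l}\rceil$ for $l\ge2$. Put $\delta=1/(10\kappa d)$ and $r(w)=\sqrt{1+\|w\|^2}$. For $l\ge2$ put
\[
c_l=u_l-\frac{\beta_l}{\beta_{l-1}}u_{l-1},\qquad \psi_l(w)=\tfrac12\big(|c_l\cdot w|-\delta r(w)\big)_+^2 .
\]
The losses are
\begin{equation}
f_i(w)=\lambda\|w\|^2-\mathbf{1}\{i\in S_1\}\,2\lambda MN\,\frac{u_1\cdot w}{\beta_1}+\frac L{32}\sum_{l=2}^d\mathbf{1}\{i\in S_l\}\frac{N4^{-j_l}}{|S_l|}\psi_l(w).
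\label{hard}
\end{equation}
We call the term that involves $S_l$ {\it link $l$}.

\head{Lemma 8.} The problem (\ref{hard}) satisfies A1 and A2. No $w$ with $|u_d\cdot w|\le\delta r(w)$ is a $\frac12$-solution.

\head{Proof.} Since $\beta_l/\beta_{l-1}\le\sqrt2$, we have $\|c_l\|\le2$ and $\sum_lc_lc_l^T\preceq(1+\sqrt2)^2I\preceq6I$. The gradient of $\psi_l$ is locally Lipschitz continuous. Where $\phi=\pm c_l\cdot w-\delta r(w)$ is positive, the Hessian of $\psi_l$ is $\grad\phi\grad\phi^T-\delta\phi\grad^2r$. It is zero almost everywhere else. We have $\phi\le2r$, $\|\grad r\|\le1$ and $0\preceq\grad^2r\preceq I/r$. Therefore, almost everywhere,
\[
-2\delta I\preceq\grad^2\psi_l\preceq2c_lc_l^T+2\delta^2I .
\]
The weights $N4^{-j_l}/|S_l|$ are at most 1. So the eigenvalues of $\grad^2f_i$ are at least $2\lambda-Ld\delta/16\ge\lambda$ and at most $2\lambda+14L/32\le L$. This gives A1 and A2.

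Write $\omega_l=u_l\cdot w/\beta_l$ and $\Psi=\sum_{l\ge2}4^{-j_l}\psi_l(w)$. Then
\[
f(w)=\lambda\|w\|^2-2\lambda M\omega_1+\tfrac L{32}\Psi,\qquad c_l\cdot w=\beta_l(\omega_l-\omega_{l-1}).
\]
We have $f(0)=0$. At $w=\sum_l\beta_lu_l$ we have $\Psi=0$ and $f(w)=-\lambda M$. So $f^\star\le-\lambda M$.

Now let $|u_d\cdot w|\le\delta r(w)$. Since $|\omega_l-\omega_{l-1}|\le2^{-j_l/2}\sqrt{2\psi_l(w)}+\delta r(w)$, the Cauchy--Schwarz inequality gives $\omega_1\le\sqrt{2M\Psi}+d\delta r(w)$. Using $2Md\delta\le1/5$ and $r(w)\le1+\|w\|^2$, we get
\[
f(w)\ge-\frac\lambda5+\Big(\frac L{32}\Psi-2\lambda M\sqrt{2M\Psi}\Big).
\]
The bracket is zero if $d=1$. Otherwise it is at least $-64\lambda^2M^3/L\ge-\lambda M/4$. Thus $f(w)>-\lambda M/2\ge f^\star/2$, which proves the lemma.

\medskip
Next we describe how knowledge of the chain spreads in the cluster. We regard the placement as part of the seed. All runs are cut off at time $T$.

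Define the {\it masked run} $\cR$ of the method as follows. Each visit is given a {\it rank}. Consider a visit to example $i$, and let $l-1$ be the largest rank in the past of its node when it starts (zero if that past is empty). If $l\le d$ and $i\in S_l$, the visit has rank $l$ and is called a {\it discovery of $l$}. Otherwise it has rank $l-1$. The visit is answered using (\ref{hard}) with all links above its rank removed.

By the triangle inequality, a past contains the pasts of all the visits in it. So a past that contains a visit of rank at least $l$ also contains a discovery of $l$.

Let $\cR_l$ be the masked run with $S_{l+1},\ldots,S_d$ replaced by empty sets. It is determined by the $\sigma$-field $\cG_l$ generated by the seed, $u_1,\ldots,u_l$ and $S_1,\ldots,S_l$.

\head{Lemma 9.} (a) If the past of node $p$ at time $s$ in $\cR$ contains no discovery of $l$, then $p$ takes the same actions up to time $s$ in $\cR$ and in $\cR_{l-1}$.

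(b) There is an event of probability at least $9/10$ on which the true run equals $\cR$, and on which the output can be a $\frac12$-solution only if its past contains a discovery of $d$.

\head{Proof.} (a) We show that the two pasts are equal, by induction on $s$ in steps of $\min_ph_p$. A visit that node $p'$ starts at time $s'$ belongs to the past of $p$ at time $s$ exactly when $s'+h_{p'}+\tau_{pp'}\le s$. For such $p'$ and $s'$, the past of $p'$ at time $s'$ is contained in that of $p$ at time $s$. By induction, $p'$ acts in the same way up to time $s'$ in both runs. Any visit that it starts at $s'$ has rank at most $l-1$ in $\cR$. So this visit has the same rank and answer in $\cR_{l-1}$.

(b) For each $l$, take the points of the first $Q$ visits of $\cR_{l-1}$ whose starting pasts have largest rank $l-1$. Here visits are ordered by starting time, with ties broken by node number. For $l=d$, also take the output of $\cR_{d-1}$. These points are $\cG_{l-1}$-measurable. Given $\cG_{l-1}$, each $u_k$ with $k\ge l$ is uniform on the unit sphere of a space of dimension at least $m-d$. So, for each of these points $w$,
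\[
\Pr\big(|u_k\cdot w|\ge\delta r(w)/3\big)\le\frac9{\delta^2(m-d)} .
\]
There are at most $d^2(Q+1)$ such events. By the assumption on $m$, none of them occurs with probability at least $9/10$. Suppose that this is the case.

Consider a visit of $\cR$ whose starting past has largest rank $l-1$. By (a), it is made in $\cR_{l-1}$ with the same point $w$ and the same past. If $w$ is one of the points taken above, then $|c_k\cdot w|<\delta r(w)$ for every $k\ge l+1$. All links above $l$ then vanish near $w$, and the masked answer is the true one. The same argument applies to each $\cR_{l'}$, with the problem (\ref{hard}) restricted to its first $l'$ links.

It remains to check that no point was left out. We use induction on $l'=0,\ldots,d$, where $\cR_d=\cR$. Suppose that $\cR_0,\ldots,\cR_{l'-1}$ have at most $Q$ visits each. In $\cR_{l'}$, a visit whose starting past has largest rank below $l'$ gets the true answer for the restricted problem, by the previous paragraph. For the other visits nothing is masked. So $\cR_{l'}$ is the true run on the restricted problem. That problem satisfies A1 and A2 by the proof of Lemma 8, and so $\cR_{l'}$ has at most $Q$ visits. For $l'=d$ we find that $\cR$ is the true run.

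If the past of the output contains no discovery of $d$, then by (a) the output is that of $\cR_{d-1}$. It satisfies $|u_d\cdot w|<\delta r(w)$, and Lemma 8 applies.

\head{Proof of Theorem 4.} We may assume that $T\le T_\star/4$. Let $\Lambda=\lceil\log_2(100P\kappa)\rceil$. By Lemma 9(b), with probability more than $0.56$, the past of the output in $\cR$ contains a discovery of $d$. In that case there is a {\it path} of visits $e_1,\ldots,e_d$ in the past of the output, such that $e_l$ is a discovery of $l$ and lies in the starting past of $e_{l+1}$.

Let $Z$ be a fixed set of nodes and time intervals in which at most $C$ distinct examples can be visited. By Lemma 9(a), a discovery of $l$ inside $Z$ implies the event
\[
E_l(Z)=\{S_l\mbox{ contains an index that }\cR_{l-1}\mbox{ visits inside }Z\}.
\]
This event is $\cG_l$-measurable. Since $S_l$ is independent of $\cG_{l-1}$,
\begin{equation}
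\Pr(E_l(Z)\mid\cG_{l-1})\le C|S_l|/N .
\label{hazard}
\end{equation}

{\it The first link.} Let $o^*$ be the output node. The past of the output contains at most $C_{o^*}(T)$ distinct examples. Since $|S_1|=1$, (\ref{hazard}) gives $C_{o^*}(T)>N/2$. Call a node $o$ {\it near} if $\tau_{oo^*}\le T$. All the nodes on a path are near. For a near node, $C_o(2T)\ge C_{o^*}(T)$, and so $t_o(k)\le2T$ for all $k\le N/2+1$.

For each near node $o$, choose $k_o\le N/2+1$ with $t_o(k_o)(1+\sqrt{\kappa/k_o})\ge T_\star$. Put $\sigma_o=t_o(k_o)/3$. Since $t_o(k_o)\le2T\le T_\star/2$, we have
\begin{equation}
\frac{T_\star\sqrt{k_o}}{6\sqrt\kappa}\le\sigma_o\le T,\qquad C_o(2\sigma_o)\le k_o-1\le N/2 .
\label{radius}
\end{equation}
Let $j(o)$ be the integer with $4k_o\le4^{j(o)}<16k_o$. Call $l$ {\it hard for $o$} if it is a multiple of $2^{j(o)}$. A hard $l\le d$ has $l\ge2$ and $j_l\ge j(o)$. Therefore
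\begin{equation}
|S_l|/N\le\max\{1/N,\,2\cdot4^{-j(o)}\}\le\max\{1/N,\,1/(2k_o)\}.
\label{rare}
\end{equation}

{\it No small region finds many hard links.} For an integer $0\le s\le T/\sigma_o$, let $Z(o,s)$ consist of the visits that are made within distance $\sigma_o$ of $o$ and that both start and end in $[s\sigma_o,(s+2)\sigma_o]$. They involve at most $C_o(2\sigma_o)$ distinct examples. By (\ref{hazard}), (\ref{radius}) and (\ref{rare}), we have $\Pr(E_l(Z(o,s))\mid\cG_{l-1})\le1/2$ whenever $l$ is hard for $o$. So, for $\Lambda$ given successive hard links, the probability that $Z(o,s)$ contains a discovery of each is at most $2^{-\Lambda}$.

There are at most $P$ choices of $o$. By (\ref{radius}) there are at most $1.5\sqrt\kappa+1\le2\sqrt\kappa$ choices of $s$, and there are at most $\sqrt\kappa$ choices of the links. The probability that any one of these events occurs is at most $2P\kappa2^{-\Lambda}\le0.02$. Fix an outcome in which none occurs and a path exists.

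{\it The path is slow.} Let $l_0=1$. Given $l_i\le d$, let $o_i$ be the node of $e_{l_i}$. Let $l_{i+1}$ be the $\Lambda$-th integer after $l_i$ that is hard for $o_i$. Stop at the first $I$ with $l_I>d$. By (\ref{radius}),
\[
l_{i+1}-l_i\le\Lambda2^{j(o_i)}\le4\Lambda\sqrt{k_{o_i}}\le24\Lambda\sqrt\kappa\,\sigma_{o_i}/T_\star .
\]
Suppose that $l_{i+1}\le d$, and let $e_{l_i}$ end at time $t$. If $e_{l_{i+1}}$ ended by time $t+\sigma_{o_i}$, then all of $e_{l_i+1},\ldots,e_{l_{i+1}}$ would take place during $[t,t+\sigma_{o_i}]$ and within distance $\sigma_{o_i}$ of $o_i$. They would lie in $Z(o_i,\lfloor t/\sigma_{o_i}\rfloor)$, which we have excluded. So this part of the path takes time more than $\sigma_{o_i}$.

It follows that $\sum_{i<I-1}\sigma_{o_i}\le T$. By (\ref{radius}), $\sigma_{o_{I-1}}\le T$ too. Hence
\[
\frac{\sqrt\kappa}{96\log_2\kappa}\le d\le l_I-l_0\le\frac{48\Lambda\sqrt\kappa\,T}{T_\star},
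\]
which proves the theorem.

\head{Proof of Theorem 5.} We use the following result \citep[Theorem 3.1, with their $\rho=\sqrt q/2$]{catalyst}. Let $\mu>0$, $q=\lambda/(\lambda+\mu)$, $\Delta=f(0)-f^\star$ and $F_y(w)=f(w)+\frac\mu2\|w-y\|^2$. Let $x_0=y_0=0$, and suppose that, for $k\ge1$,
\begin{equation}
F_{y_{k-1}}(x_k)-\min F_{y_{k-1}}\le\tfrac29\Delta\big(1-\tfrac{\sqrt q}2\big)^k,\qquad y_k=x_k+\tfrac{1-\sqrt q}{1+\sqrt q}(x_k-x_{k-1}).
\label{cat}
\end{equation}
Then $f(x_k)-f^\star\le\frac{32}q(1-\frac{\sqrt q}2)^{k+1}\Delta$. In particular, $x_H$ is an $\epsilon$-solution for $H=\lceil\frac2{\sqrt q}\log\frac{32}{q\epsilon}\rceil$.

\medskip\noindent{\it Parameters.} Let $G=8+\lceil\log_4N\rceil$ and $S=\lceil c\log(2m\kappa/\epsilon)\rceil$, where $c$ is a large absolute constant. Let $n'=\lfloor n/(200SG)\rfloor$. If $n'=0$, then $n=\Ot(1)$, and accelerated gradient descent with full gradients proves the theorem. Otherwise set
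\[
K'=\min\{K,n'\},\qquad \mu=\max\{\lambda,LK'/n'^2\},\qquad \kappa'=2L/\mu .
\]
Then $K/K'=\Ot(1)$, $\mu\le L$, $q\ge1/(2\kappa)$ and $\kappa'K'\le2n'^2$. Each $F_y$ satisfies A1 and A2 with the constants $2L$ and $\mu$. We minimize it by $S$ stages of NFA, starting from $y$.

\medskip\noindent{\it The batches.} Node 1 is the master. It serves the levels with $b_j\le K'$ by itself. By Theorem 2, the number of indices that this needs for one subproblem is at most
\[
S\sum_{j:\,b_j\le K'}25\sqrt{\kappa'}\,2^{-j}b_j\le50SG\sqrt{\kappa'K'}\le n .
\]
Here we used $2^{-j}b_j\le G\sqrt{b_j}$ and the fact that $\sqrt{b_j}$ at least doubles with $j$.

Node 1 generates these indices from its own part, listed in random order. When it has used $i$ distinct indices, it repeats a uniformly chosen one of them with probability $i/N$, and otherwise takes the next unused one. Since its part is a uniform subset, the resulting indices are independent and uniform on $\{1,\ldots,N\}$.

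The other batches are drawn from the common seed, and each index is served by the node that holds it. All the indices are drawn once. The same indices are used for all $H$ subproblems.

\medskip\noindent{\it Reuse is safe.} We may assume that $\grad f(0)\ne0$. Let $\eta=q\epsilon\|\grad f(0)\|/(100L\sqrt m)$. The output for subproblem $k$ is rounded to the nearest point of the grid $\eta(\mathbb{Z}^m+s_k)$, where the $s_k$ are independent and uniform on $[0,1]^m$. The rounded point is $x_k$.

Compare this with the {\it ideal} sequence, in which the exact minimizer of $F_{y_{k-1}}$ is rounded instead. The ideal sequence depends on the shifts but not on the indices. Its error in (\ref{cat}) is at most
\[
Lm\eta^2/4\le(q\epsilon)^2\Delta/20000,
\]
because $\|\grad f(0)\|^2\le2L\Delta$. For $k\le H$ we have $(1-\frac{\sqrt q}2)^k\ge e^{-\sqrt qH}\ge(q\epsilon/32)^2/e$. So the ideal sequence satisfies (\ref{cat}), and its $x_H$ is an $\epsilon$-solution. It also satisfies $\|x_k-w^\star\|^2\le64\Delta/(q\lambda)$, and hence
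\[
F_{y_k}(y_k)-\min F_{y_k}\le f(y_k)-f^\star\le288\kappa\Delta/q .
\]

Run NFA from the ideal $y_{k-1}$, and let $v$ be the difference between its output and the exact minimizer. The indices are independent of $y_{k-1}$, so Theorem 2 gives $\E\|v\|^2\le2^{-S}\cdot576\kappa\Delta/(q\lambda)$. The shift $s_k$ is independent of both points. So they round differently with probability at most $\E\|v\|_1/\eta\le\sqrt{m\,\E\|v\|^2}/\eta$. Since $\Delta\le\|\grad f(0)\|^2/(2\lambda)$, this is at most $2^{-S/2}$ times a polynomial in $m$, $\kappa$ and $1/\epsilon$. For $c$ large it is below $1/(10H)$. By a union bound and induction on $k$, the actual sequence equals the ideal one with probability at least $9/10$.

\medskip\noindent{\it Cost.} By Theorem 2, one subproblem uses $\Ot(1+\sqrt{\kappa'/K'})$ full gradients and batches with $b_j>K'$. Each of them takes $O(1)$ rounds. Their total size is $\Ot(N+\sqrt{N\kappa'})$.

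In a sampled batch of size $b$, the load of each node is binomial with mean $b/P$. By Chernoff's bound, with probability at least $9/10$ every such load is at most $6b/P+\Ot(1)$. We abort if this fails. A full gradient has load exactly $n$. So the work for one subproblem is $\Ot(n+\sqrt{N\kappa'}/P+\sqrt{\kappa'K'})$.

Multiply both counts by $H=\Ot(\sqrt{\mu/\lambda})$, and use
\[
\kappa'\mu/\lambda=2\kappa,\qquad \sqrt{\mu/\lambda}\le1+\sqrt{\kappa K'}/n'\le1+\sqrt{\kappa/K'},\qquad n/n'=\Ot(1).
\]
This gives the stated bounds on $R$ and $W$, with success probability at least $4/5$.

\end{document}
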